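\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\re}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tpa}{\tilde{\partial}}
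\newcommand{\fb}{\mathbin{@}}
\newcommand{\shuffle}{\mathbin{\sqcup\!\sqcup}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ad}{ad}

\title{A Realization Theorem for Chen-Fliess Series\\ Modulo Dynamic Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper has two aims. The first is to find the least state dimension that dynamic output feedback can give to the input-output map of a nonlinear plant. For an arbitrary multivariable Chen-Fliess series, under multiplicative, additive or affine feedback through a formal Chen-Fliess controller, the minimum of the Lie rank over the feedback orbit is shown to equal a number obtained from the plant by linear algebra. No relative degree, constant rank or realizability assumption is needed. The second aim is to describe the optimal controllers. For a square analytic plant with $n$ states and a vector relative degree, and for some nonsquare plants, an optimal analytic controller with $n$ states is constructed. For a general analytic plant every optimal controller may diverge. Finally, for generic square analytic plants under multiplicative feedback, the Lie ranks of plant and controller add, and within this class the closed-loop map determines both up to a constant gain.
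\end{abstract}

\section{Introduction}

This article joins two parts of the theory of Chen-Fliess series \citep{Fliess81}: realization and feedback. By the realization theorem of \citet{Fliess83}, the number of states needed to realize a generating series $c$ is its \emph{Lie rank} $\rho(c)$. Output feedback through a second Chen-Fliess series $d$ produces a closed-loop series $c\fb d$. This product was constructed for additive feedback in \citet{GL05}, for single-input affine feedback in \citet{GE17}, and for multivariable multiplicative feedback in \citet{V22}. The last paper proves that multiplicative feedback is a group action and asks for its invariants. Class and relative degree of single-input single-output plants were shown to be invariant in \citet{EV23}. Invariants under a class of dynamic output feedback laws were described in \citet{GD18} for single-input single-output plants of finite Lie rank and full relative degree, under a genericity assumption. The Lie rank itself is not invariant, since a controller can add states or cancel them. Which orbits, then, contain a finite dimensional system, and how small can its dimension be?

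For linear systems such questions belong to the theory of transmission zeros. See \citet{M73} for the structural invariants, \citet{A80} for maximal order reduction by state feedback, and \citet{H83} for invariants of dynamic output feedback. Nonlinear controlled and conditioned invariant distributions were introduced in \citet{IKGM81}, and \citet{IM88} compare several nonlinear notions of zeros, among them the dynamics that \emph{state} feedback can make unobservable. That theory starts from a realization and works under constant rank hypotheses. No formula for the least order attainable by nonlinear \emph{output} feedback appears to be known.

The main result supplies one. Every plant $c$ determines a vector space $\cZ_c$ of dimension $\rho(c)$ with two subspaces. The first, $\cV_c$, consists of the state variations whose effect on the output can be offset by a variation of the controller. The second, $\cS_c$, consists of the state variations that can be produced without moving the state of any controller. Theorem~\ref{thm:main} states that
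\begin{equation}\label{eq:main}
\min_d\,\rho(c\fb d)=\dim(\cZ_c/\cV_c)+\dim(\cV_c\cap\cS_c),
\end{equation}
where $d$ ranges over the formal feedback group. Each term on the right is a feedback invariant. The plant is arbitrary: it may be nonsquare, singular or of infinite Lie rank. One proof covers multiplicative, additive and affine feedback. It identifies cancellation with the splitting of a Lie algebra extension, and the extension always splits because subalgebras of free Lie algebras are free.

Three complements concern convergence and uniqueness. For every plant, the right side of \eqref{eq:main} is also the least dimension that polynomial controllers can achieve up to each finite word length (Corollary~\ref{cor:poly}). For analytic plants with $n$ states that are regular, a class containing all square plants with a vector relative degree, the minimum is attained exactly by an analytic controller with $n$ states (Theorem~\ref{thm:analytic}). Without regularity this can fail (Theorem~\ref{thm:divergent}). For generic square analytic plants under multiplicative feedback, the minimizer in the orbit is unique up to a constant gain (Theorems~\ref{thm:prime} and~\ref{thm:generic}). Throughout, the controller is driven by the plant output alone, and the dimension in question is that of the closed-loop input-output map. Stability of the cancelled states is not addressed.

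Section~\ref{sec:prelim} collects the facts needed about shuffle algebras and feedback groups. Section~\ref{sec:formal} proves \eqref{eq:main}. Section~\ref{sec:analytic} treats analytic plants, and Section~\ref{sec:unique} treats uniqueness. Open questions are listed at the end.

\section{Preliminaries}\label{sec:prelim}

Fix alphabets $X=\{x_0,\ldots,x_m\}$ and $X'=\{x'_0,\ldots,x'_q\}$, and write $\cA=\re\langle\langle X\rangle\rangle$ and $\cA'=\re\langle\langle X'\rangle\rangle$. The coefficient $(f,\eta)$ of a word $\eta$ in a series $f$ extends linearly to polynomials $\eta$. Put $\eps f=(f,\emptyset)$, and call $f$ \emph{proper} if $\eps f=0$. The \emph{order} of a series is the least length of a word in its support, and continuity refers to the resulting ultrametric.

\emph{Juxtaposition of series always denotes the shuffle product $\shuffle$}, and matrices of series are multiplied accordingly. Such a matrix is invertible exactly when its constant term is. Catenation is used only for words and for polynomials that are paired with series. Operators act entrywise on vectors and matrices.

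Let $\cL$ and $\cL'$ be the free Lie algebras of Lie polynomials over $X$ and $X'$. The left and right shifts are
\[
(\partial_if,\eta)=(f,x_i\eta),\qquad (R_pf,\eta)=(f,\eta p),
\]
and $\partial'_j$ denotes the left shift by $x'_j$. Left shifts commute with right shifts, and $R_pR_{p'}=R_{pp'}$. The maps $\partial_i$ and $R_\ell$, $\ell\in\cL$, are derivations of $\cA$. All derivations below are understood to be continuous. By a theorem of \citet{Ree58}, the continuous linear functionals $\lambda$ with $\lambda(fg)=\lambda f\,\eps g+\eps f\,\lambda g$ are exactly the maps $(\cdot,\ell)$ with $\ell\in\cL$. Every derivation $V$ therefore has a \emph{value} $\ell\in\cL$, defined by $\eps Vf=(f,\ell)$.

The following lemma replaces inductions on word length.

\begin{lemma}\label{lem:induction}
Let $J$ be a set of proper series such that every $\partial_if$, $f\in J$, lies in the ideal generated by $J$. Then $J\subseteq\{0\}$.
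\end{lemma}
\begin{proof}
Otherwise choose a nonzero $f\in J$ of least order $k\geq1$. Some $\partial_if$ has order $k-1$, but all elements of the ideal have order at least $k$.
\end{proof}

\subsection{Chen-Fliess Series and Lie Rank}

A \emph{plant} is a series $c\in\cA^q$. Its Chen-Fliess series is $F_c[u]=\sum_\eta(c,\eta)E_\eta[u]$, where $E_\emptyset=1$, $E_{x_i\eta}[u](t)=\int_0^tu_iE_\eta[u]\,d\tau$ and $u_0=1$. A series is \emph{locally convergent} if $|(c,\eta)|\leq KM^{|\eta|}|\eta|!$ for some $K,M>0$. In that case $F_c$ converges for small times and small inputs.

Consider a system on $\re^n$, analytic or formal at $z^0$,
\begin{equation}\label{eq:system}
\dot z=g_0(z)+\sum_{i=1}^mg_i(z)u_i,\qquad z(0)=z^0,\qquad y=h(z).
\end{equation}
Each germ $\varphi$ at $z^0$ has a generating series $\iota\varphi$, defined by $\eps\iota\varphi=\varphi(z^0)$ and $\partial_i\iota\varphi=\iota L_{g_i}\varphi$. The map $\iota$ is an algebra homomorphism, and the system \emph{realizes} $c=\iota h$. The \emph{Lie rank} of any vector or matrix of series $c$ is
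\[
\rho(c)=\dim\{R_\ell c:\ell\in\cL\}.
\]
If \eqref{eq:system} realizes $c$, then $R_\ell c$ depends only on the tangent vector $\ell(z^0):\varphi\mapsto(\iota\varphi,\ell)$, and it does so linearly.

\begin{theorem}[\citealp{Fliess83,Reu86}]\label{thm:fliess}
A plant $c$ has a formal realization of dimension $n$ if and only if $\rho(c)\leq n$. If $c$ has an analytic realization, then it has an analytic realization of dimension $\rho(c)$.
\end{theorem}

A recent treatment of realization and its convergence is given in \citet{BLM26}.

\subsection{Derivations of the Shuffle Algebra}

Rows and columns of $(m+1)\times(m+1)$ matrices are indexed by $0,\ldots,m$. For such a matrix $K$ over $\cA$ put
\[
\partial^K_j=\sum_{i=0}^mK_{ij}\partial_i.
\]
These derivations determine $K$, because $\partial_j^Kx_i=K_{ij}$.

\begin{lemma}\label{lem:tau}
\begin{enumerate}
\item[(i)] Given derivations $W_0,\ldots,W_q$ of $\cA$, there is a unique map $\tau_W:\cA\to\cA'$ with $\eps\tau_W=\eps$ and $\partial'_j\tau_W=\tau_WW_j$. It is a continuous algebra homomorphism.
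\item[(ii)] If $K$ is invertible, the unique map $\Phi_K:\cA\to\cA$ with $\eps\Phi_K=\eps$ and $\partial_j\Phi_K=\Phi_K\partial_j^K$ is an isometric algebra automorphism.
\end{enumerate}
\end{lemma}
\begin{proof}
The conditions in (i) say that $(\tau_Wf,x'_{j_1}\cdots x'_{j_k})=\eps W_{j_k}\cdots W_{j_1}f$, which defines a continuous linear map. Lemma~\ref{lem:induction}, applied to the series $\tau_W(fg)-\tau_Wf\,\tau_Wg$, shows that it is multiplicative. The same holds for $\Phi_K$. This map does not lower the order, and on leading terms of length $k$ it acts by the $k$th tensor power of the transpose of $\eps K$. Hence it is an isometry, and it is onto by completeness.
\end{proof}

A derivation $V$ is said to have \emph{type} $A$ if $[\partial_j,V]=\partial_j^A$ for all $j$. Define $D_A$ recursively by $\eps D_A=0$ and $\partial_jD_A=D_A\partial_j+\partial_j^A$.

\begin{lemma}\label{lem:type}
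The map $R_\ell+D_A$ is the unique derivation with value $\ell$ and type $A$. If $V$ has type $A$, then for every matrix $K$,
\begin{equation}\label{eq:gauge}
[\partial_j^K,V]=\partial_j^{AK-VK}.
\end{equation}
\end{lemma}
\begin{proof}
The map $D_A$ does not lower the order. It is a derivation by Lemma~\ref{lem:induction}, applied to the series $D_A(fg)-fD_Ag-gD_Af$. The difference of two derivations with the same value and type commutes with all $\partial_j$ and has only proper series in its image, so it vanishes by the same lemma. Finally, $[K_{ij}\partial_i,V]=K_{ij}\partial_i^A-(VK_{ij})\partial_i$, and summation over $i$ gives \eqref{eq:gauge}.
\end{proof}

\subsection{Dynamic Output Feedback Groups}

Put $c_0=1$. The \emph{composition product} $f\circ c\in\cA$ of $f\in\cA'$ with a plant $c$ is determined by
\begin{equation}\label{eq:comp}
\eps(f\circ c)=\eps f,\qquad
\partial_i(f\circ c)=\delta_{i0}\sum_{j=0}^qc_j\,\big((\partial'_jf)\circ c\big).
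\end{equation}
The map $f\mapsto f\circ c$ is an algebra homomorphism that does not lower the order. For locally convergent series, $F_f\circ F_c=F_{f\circ c}$ \citep{GL05}. If $K$ is invertible with top row $(1,0,\ldots,0)$, then $\partial^K_i(f\circ c)=\partial_i(f\circ c)$, and Lemma~\ref{lem:induction} gives
\begin{equation}\label{eq:mixed}
\Phi_K(f\circ c)=f\circ\Phi_Kc.
\end{equation}

\begin{definition}
A \emph{gain algebra} is a vector space $\fg$ of real $(m+1)\times(m+1)$ matrices with zero top row that is closed under multiplication. Its \emph{feedback group} $G$ consists of the invertible matrices $d\in I+\fg\otimes\cA'$. The feedback law of the \emph{controller} $d\in G$, with new input $v$, is
\[
\begin{pmatrix}1\\u\end{pmatrix}=F_d[y]\begin{pmatrix}1\\v\end{pmatrix}.
\]
\end{definition}

The matrices $\diag(0,a_1,\ldots,a_m)$ give \emph{multiplicative feedback}, $u_i=v_iF_{d_{ii}}[y]$, and $G$ is then the shuffle group of purely improper series in \citet{V22}. The matrices supported in column $0$ give \emph{additive feedback}. All matrices with zero top row give \emph{affine feedback}. From now on $\fg$ is fixed, and it is arbitrary unless stated otherwise.

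Let $e$ be the closed-loop series, and let $\Phi f$ be the series of the closed-loop map $v\mapsto F_f[u]$. Differentiation in time gives
\begin{equation}\label{eq:loop}
e=\Phi c,\qquad\eps\Phi=\eps,\qquad
\partial_j\Phi f=\sum_i(d_{ij}\circ e)\,\Phi\partial_if.
\end{equation}
These equations determine $\Phi$ and $e$ by recursion on word length, and they define $c\fb d:=e$ for formal series. In the multiplicative case they amount to the fixed point equation of \citet{V22}. The next theorem is a convenient form of the known feedback formula and group action \citep{GE17,V22}.

\begin{theorem}\label{thm:action}
One has $c\fb d=\Phi_{d\circ c}\,c$ and $(c\fb d_1)\fb d_2=c\fb(d_1d_2)$. The coefficients of $c\fb d$ up to length $N$ depend only on those of $c$ and $d$ up to length $N$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tau} and \eqref{eq:mixed}, the map $\Phi=\Phi_{d\circ c}$ solves \eqref{eq:loop}. Thus
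\[
(c\fb d,x_{i_1}\cdots x_{i_k})=\eps\,\partial^{d\circ c}_{i_k}\cdots\partial^{d\circ c}_{i_1}c,
\]
which proves the last claim. If $e=c\fb d_1$ and $\Phi=\Phi_{d_1\circ c}$, then $\Phi^{-1}\partial_j^{d_2\circ e}\Phi=\partial_j^{(d_1d_2)\circ c}$, which proves the action law.
\end{proof}

\section{Lie Rank Under Dynamic Output Feedback}\label{sec:formal}

Let $c\in\cA^q$ be any plant. This section computes the least Lie rank in its orbit from three linear maps:
\begin{align*}
H_c&:\cL\to\cA^q,& H_c\ell&=R_\ell c,\\
\Lambda_c&:\fg\otimes\cA'\to\cA^q,&\Lambda_ca&=D_{a\circ c}\,c,\\
C_c&:\cL\to\cL',&(f,C_c\ell)&=(f\circ c,\ell)\quad\text{for all }f\in\cA'.
\end{align*}
The first is the Hankel map restricted to Lie polynomials. By \eqref{eq:loop}, $\Lambda_ca$ is the derivative of $c\fb(I+ta)$ at $t=0$. The third map is well defined by Ree's theorem. It records how an infinitesimal input manoeuvre $\ell$ moves a system driven by the output.

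\begin{definition}
Put $\cZ_c=\im H_c$, $\cV_c=\cZ_c\cap\im\Lambda_c$ and $\cS_c=H_c(\ker C_c)$. The \emph{feedback rank} and the \emph{number of zeros} of $c$ are, respectively,
\[
\rho_*(c)=\dim(\cZ_c/\cV_c)+\dim(\cV_c\cap\cS_c),\qquad
\zeta(c)=\dim\big(\cV_c/(\cV_c\cap\cS_c)\big).
\]
The plant is \emph{reduced} if $\zeta(c)=0$.
\end{definition}

The value $\infty$ is allowed, and $\rho(c)=\rho_*(c)+\zeta(c)$. The terminology comes from minimal linear systems under additive feedback. There $\cZ_c$ is the space of free responses, $\cV_c$ and $\cS_c$ correspond to the weakly unobservable and strongly reachable subspaces, and $\zeta(c)$ counts the transmission zeros \citep{M73}. This interpretation is not used below.

\begin{definition}
A \emph{symmetry} of $c$ is a pair $(\ell,a)\in\cL\times(\fg\otimes\cA')$ with $H_c\ell+\Lambda_ca=0$. The space of symmetries is $\fS_c$. To a symmetry are attached the operators
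\[
V=R_\ell+D_{a\circ c},\qquad \nabla=R_{C_c\ell}-a,
\]
and the Lie polynomial $\pi(\ell,a)=C_c\ell$. Here $\nabla$ acts on $(m+1)\times(m+1)$ matrices over $\cA'$, with $a$ acting by left multiplication.
\end{definition}

By Lemma~\ref{lem:type}, a pair $(\ell,a)$ is a symmetry exactly when the derivation with value $\ell$ and type $a\circ c$ annihilates $c$. The pair $(V,\nabla)$ determines $(\ell,a)$.

\begin{lemma}\label{lem:lie}
For every symmetry and every $f\in\cA'$,
\begin{equation}\label{eq:intertwine}
V(f\circ c)=(R_{C_c\ell}f)\circ c.
\end{equation}
The commutators of the pairs $(V,\nabla)$ make $\fS_c$ a Lie algebra, and $\pi:\fS_c\to\cL'$ is a Lie algebra homomorphism.
\end{lemma}
\begin{proof}
Let $\Delta f$ be the difference of the two sides of \eqref{eq:intertwine}. It is proper by the definition of $C_c$. Since $a$ has zero top row, $\partial_i^{a\circ c}(f\circ c)=0$, so $\partial_iV(f\circ c)=V\partial_i(f\circ c)$. Using \eqref{eq:comp} and $Vc=0$,
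\[
\partial_i\Delta f=\delta_{i0}\sum_jc_j\,\Delta\partial'_jf.
\]
Lemma~\ref{lem:induction} gives $\Delta=0$.

Now take two symmetries, and put $p_k=C_c\ell_k$ and $A_k=a_k\circ c$. The derivation $[V_1,V_2]$ annihilates $c$. By the Jacobi identity and \eqref{eq:gauge}, its type is $V_1A_2-V_2A_1-[A_1,A_2]$. By \eqref{eq:intertwine} this equals $a\circ c$, where
\[
a=R_{p_1}a_2-R_{p_2}a_1-[a_1,a_2]\in\fg\otimes\cA'.
\]
If $\ell$ is the value of $[V_1,V_2]$, then $(\ell,a)$ is therefore a symmetry. Taking constant terms in $[V_1,V_2](f\circ c)=(R_{[p_1,p_2]}f)\circ c$ gives $C_c\ell=[p_1,p_2]$. Finally, $[\nabla_1,\nabla_2]=R_{[p_1,p_2]}-a$.
\end{proof}

The next lemma shows that feedback acts on symmetries by a gauge transformation.

\begin{lemma}\label{lem:transport}
Let $e=c\fb d$. There is a linear automorphism $\phi$ of $\cL$ with $C_e\phi=C_c$ such that
\[
(\ell,a)\longmapsto(\phi\ell,\,-d^{-1}\nabla d)
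\]
is a bijection from $\fS_c$ onto $\fS_e$.
\end{lemma}
\begin{proof}
Put $K=d\circ c$ and $\Phi=\Phi_K$, and define $\phi$ by $(f,\phi\ell)=(\Phi^{-1}f,\ell)$. This is an automorphism of the vector space $\cL$ by Ree's theorem, and $C_e\phi=C_c$ by \eqref{eq:mixed}. Let $V$ be a derivation with value $\ell$. Then $\tilde V=\Phi V\Phi^{-1}$ has value $\phi\ell$, and $\tilde Ve=0$ if and only if $Vc=0$.

The $\partial_j$ and the $\partial_j^K=\Phi^{-1}\partial_j\Phi$ span the same $\cA$-module. Hence $V$ has a type if and only if $\tilde V$ has one. If these types are $A$ and $\Phi\tilde A$, then $[\partial_j^K,V]=\partial_j^{K\tilde A}$, and \eqref{eq:gauge} gives
\begin{equation}\label{eq:types}
K\tilde A=AK-VK.
\end{equation}
Suppose that $V$ comes from a symmetry of $c$, or that $\tilde V$ comes from a symmetry of $e$. In either case \eqref{eq:intertwine} gives $VK=(R_{C_c\ell}d)\circ c$. If $A=a\circ c$, then $\tilde A=\tilde a\circ c$ with
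\[
\tilde a=d^{-1}(ad-R_{C_c\ell}d)=-d^{-1}\nabla d.
\]
Conversely, if $\tilde A=\tilde a\circ c$, then $A=a\circ c$ with $a=(d\tilde a+R_{C_c\ell}d)d^{-1}$. These two formulas preserve $\fg\otimes\cA'$ and are mutually inverse. Since $\Phi(\tilde a\circ c)=\tilde a\circ e$, the claim follows.
\end{proof}

For $d\in G$ let $\fS_c^d$ be the space of symmetries with $\nabla d=0$, that is, with $R_{C_c\ell}d=ad$. The following theorem gives the invariants and a test for optimality.

\begin{theorem}\label{thm:invariants}
The dimensions of $\cZ_c/\cV_c$, $\cS_c$ and $\cV_c\cap\cS_c$, and hence $\rho_*(c)$, are constant on every orbit of $G$. Moreover,
\begin{equation}\label{eq:zeros}
\zeta(c\fb d)=\dim\big(\pi\fS_c/\pi\fS_c^d\big).
\end{equation}
\end{theorem}
\begin{proof}
Put $\fh_c=H_c^{-1}\cV_c$, $\fk_c=\ker H_c$ and $\fn_c=\ker C_c$. Then
\begin{gather*}
\cZ_c/\cV_c\cong\cL/\fh_c,\qquad
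\cS_c\cong\fn_c/(\fk_c\cap\fn_c),\qquad
\cV_c\cap\cS_c\cong(\fh_c\cap\fn_c)/(\fk_c\cap\fn_c),\\
\cV_c/(\cV_c\cap\cS_c)\cong\fh_c/\big(\fk_c+(\fh_c\cap\fn_c)\big)\cong C_c\fh_c/C_c\fk_c.
\end{gather*}
The space $\fh_c$ consists of the first components of all symmetries, and $\fk_c$ of the first components of those with $a=0$. For $e=c\fb d$, Lemma~\ref{lem:transport} therefore gives $\fh_e=\phi\fh_c$, $\fn_e=\phi\fn_c$ and
\begin{equation}\label{eq:isotropy}
\fk_e=\{\phi\ell:(\ell,a)\in\fS_c^d\}.
\end{equation}
If $\ell\in\fn_c$, then $\nabla d=-ad$, which vanishes exactly when $a=0$. Hence $\fk_e\cap\fn_e=\phi(\fk_c\cap\fn_c)$, and the three dimensions are invariant. Finally, $C_e\fh_e=\pi\fS_c$ and $C_e\fk_e=\pi\fS_c^d$, which gives \eqref{eq:zeros}.
\end{proof}

It remains to find a controller for which \eqref{eq:zeros} vanishes. This requires an integrability lemma, whose proof adapts the Poincar\'e-Birkhoff-Witt (PBW) technique for coinduced modules \citep{B69}.

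\begin{lemma}\label{lem:flat}
Let $\fp\subseteq\cL'$ be a Lie subalgebra. Let $\alpha:\fp\to\fg\otimes\cA'$ be a linear map such that $p\mapsto\nabla_p=R_p-\alpha(p)$ is a Lie algebra homomorphism. Then some $d\in G$ satisfies $\nabla_pd=0$ for all $p\in\fp$.
\end{lemma}
\begin{proof}
Extend a basis of $\fp$ to a basis of $\cL'$, and order it totally with the elements of $\fp$ last. Put $\nabla_b=R_b$ for the basis elements outside $\fp$. The ordered monomials $\mu=b_1\cdots b_k$, $b_1\leq\cdots\leq b_k$, form a basis of $\re\langle X'\rangle$ by the PBW theorem. A matrix series $d$ is thus the same as an arbitrary family of matrices $(d,\mu)$. With $\nabla_\mu=\nabla_{b_1}\cdots\nabla_{b_k}$, the Leibniz rule gives
\[
\eps\nabla_\mu d=(d,\mu)+\sum_\nu t_{\mu\nu}(d,\nu).
\]
Here $\nu$ runs over the ordered monomials obtained by deleting at least one factor of $\mu$, and the matrices $t_{\mu\nu}\in\fg$ do not depend on $d$. By recursion on $k$, the matrices $\eps\nabla_\mu d$ can be prescribed arbitrarily, and they determine $d$.

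Prescribe $\eps d=I$ and $\eps\nabla_\mu d=0$ for nonempty $\mu$. The recursion gives $(d,\mu)\in\fg$ for nonempty $\mu$, so $d\in G$. Let $p\in\fp$, and write an ordered monomial as $\mu=\mu_1\mu_2$, where $\mu_2$ collects the factors in $\fp$. Since $\nabla$ is a representation of $\fp$, the operator $\nabla_{\mu_2}\nabla_p$ is a linear combination of operators $\nabla_\nu$, with $\nu$ a nonempty ordered monomial in $\fp$. Each $\mu_1\nu$ is ordered and nonempty. Hence $\eps\nabla_\mu(\nabla_pd)=0$ for all $\mu$, and so $\nabla_pd=0$.
\end{proof}

The main result can now be proved.

\begin{theorem}\label{thm:main}
For every gain algebra and every $c\in\cA^q$, there is a $d\in G$ such that $c\fb d$ is reduced. Consequently,
\[
\min_{d\in G}\rho(c\fb d)=\rho_*(c).
\]
In particular, the orbit of $c$ contains a series with a formal realization of dimension $n$ if and only if $\rho_*(c)\leq n$.
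\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lie}, $\fp=\pi\fS_c$ is a Lie subalgebra of $\cL'$. The Shirshov-Witt theorem states that every subalgebra of a free Lie algebra over a field is free \citep[Chapter~2]{Reu93}. Choose free generators of $\fp$ and a preimage of each under $\pi$. This defines a Lie algebra homomorphism $\sigma:\fp\to\fS_c$ such that $\pi\sigma$ is the identity.

The operators $\nabla$ attached to the symmetries $\sigma(p)$ satisfy the hypothesis of Lemma~\ref{lem:flat}. Hence some $d\in G$ has $\sigma(\fp)\subseteq\fS_c^d$, and $\zeta(c\fb d)=0$ by \eqref{eq:zeros}. For an arbitrary $d\in G$, Theorem~\ref{thm:invariants} gives $\rho(c\fb d)=\rho_*(c)+\zeta(c\fb d)$. This proves the formula, and the last statement follows from Theorem~\ref{thm:fliess}.
\end{proof}

No independence of the outputs was assumed. Controllers whose state equations are polynomial of a given degree in $y$ are therefore covered as well: append the monomials in $y$ to the output, which does not change the Lie rank.

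The feedback rank can be expressed through finite matrices. Restrict $H_c$ and $C_c$ to Lie polynomials of degree at most $N$, and discard all words longer than $N$ in the images of $H_c$ and $\Lambda_c$. Only finitely many coefficients of $a$ then enter $\Lambda_ca$. This gives finite matrices $H_N$, $C_N$ and $\Lambda_N$, which depend only on the coefficients of $c$ up to length $2N$.

\begin{theorem}\label{thm:finite}
For every plant, $\rho_*(c)=\sup_Nr_N(c)=\lim_Nr_N(c)$, where
\[
r_N(c)=\rank\begin{pmatrix}H_N&\Lambda_N\end{pmatrix}
+\rank\begin{pmatrix}H_N\\C_N\end{pmatrix}
-\rank\begin{pmatrix}H_N&\Lambda_N\\C_N&0\end{pmatrix}.
\]
\end{theorem}
\begin{proof}
Let $\alpha_N$ be the rank of $H_N$ modulo $\im\Lambda_N$, let $\beta_N$ be its rank on $\ker C_N$, and let $\gamma_N$ be its rank on $\ker C_N$ modulo $\im\Lambda_N$. The three displayed ranks are $\alpha_N+\rank\Lambda_N$, $\beta_N+\rank C_N$ and $\gamma_N+\rank\Lambda_N+\rank C_N$. Thus $r_N=\alpha_N+\beta_N-\gamma_N\geq\max(\alpha_N,\beta_N)$.

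Let $\cV^N$ consist of the elements of $\cZ_c$ whose truncation lies in $\im\Lambda_N$. A linear system in which each equation has finitely many unknowns is solvable as soon as all its finite subsystems are. Hence $\cV^N$ decreases to $\cV_c$. Also, $H_c(\ker C_N)$ increases to $\cS_c$. It follows that
\[
\alpha_N\to\dim(\cZ_c/\cV_c),\qquad\beta_N\to\dim\cS_c,\qquad
\gamma_N\to\dim\big(\cS_c/(\cS_c\cap\cV_c)\big).
\]
If the first two limits are finite, then $r_N\to\rho_*(c)$. Otherwise $r_N\to\infty=\rho_*(c)$. Finally, since $\cV^N\supseteq\cV_c$,
\[
r_N\leq\dim(\cZ_c/\cV^N)+\dim(\cS_c\cap\cV^N)\leq\rho_*(c).\qedhere
\]
\end{proof}

The number $r_N$ is the classical minimum of $\rank(H_N+\Lambda_N\Delta C_N)$ over all matrices $\Delta$; compare \citet{W89}. The nonlinear minimization over the orbit therefore has the same value as a limit of unstructured matrix completion problems. The next result gives $\rho_*$ a meaning in which only polynomial controllers and polynomial models occur.

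\begin{corollary}\label{cor:poly}
A plant satisfies $\rho_*(c)\leq n$ if and only if, for every $N$, there is a polynomial $d_N\in G$ such that $c\fb d_N$ agrees up to length $N$ with a series $e_N$ realized by a polynomial system of dimension $n$.
\end{corollary}
\begin{proof}
For necessity, truncate the controller in Theorem~\ref{thm:main} and the Taylor series of a formal realization of its closed loop. Conversely, $c$ agrees up to length $2N$ with $c'=e_{2N}\fb d_{2N}^{-1}$ by Theorem~\ref{thm:action}. Hence $r_N(c)=r_N(c')\leq\rho_*(c')=\rho_*(e_{2N})\leq n$ for every $N$.
\end{proof}

The static product of \citet{V22} describes the law $u_i=v_is_i(y)$, where $c$ is proper and the $s_i$ are commutative formal series with nonzero constant terms. Combining it with dynamic feedback does not improve the minimum.

\begin{theorem}
For the multiplicative gain algebra and a proper plant, $\rho$, $\rho_*$ and $\zeta$ are invariant under multiplicative static output feedback.
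\end{theorem}
\begin{proof}
As in Theorem~\ref{thm:action}, the closed loop is $e=\Phi_Kc$ with $K=\diag(1,s_1(c),\ldots,s_m(c))$. A derivation that annihilates $c$ annihilates $K$, and diagonal matrices commute. Thus \eqref{eq:types} becomes $\tilde A=A$, and $(\ell,a)\mapsto(\phi\ell,a)$ is a bijection from $\fS_c$ onto $\fS_e$. Hence $\phi$ carries $\fh_c$, $\fk_c$ and $\fn_c$ onto $\fh_e$, $\fk_e$ and $\fn_e$.
\end{proof}

\section{Analytic Plants Under Dynamic Output Feedback}\label{sec:analytic}

The controller in Theorem~\ref{thm:main} is a formal series. This section constructs an analytic, finite dimensional one for the following class of plants.

\begin{definition}\label{def:regular}
An analytic system \eqref{eq:system}, and the series it realizes, are called \emph{regular} if there are integers $r_1,\ldots,r_q\geq1$ with $L_{g_i}L_{g_0}^kh_j\equiv0$ for $i\geq1$ and $k<r_j-1$, such that the $q\times(m+1)$ matrix $B_{ji}=L_{g_i}L_{g_0}^{r_j-1}h_j$ satisfies:
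\begin{enumerate}
\item[(R1)] columns $1,\ldots,m$ of $B(z^0)$ have rank $q$;
\item[(R2)] $B(z^0)a\neq0$ for every nonzero $a\in\fg$.
\end{enumerate}
\end{definition}

If $q=m$, then (R1) implies (R2), and regularity is the existence of a vector relative degree at $z^0$ \citep{I95}. For multiplicative feedback and $q<m$, (R2) says that none of the columns $1,\ldots,m$ of $B(z^0)$ is zero.

Fix a regular system of dimension $n$. Let $\cO\subseteq\cA$ be the image under $\iota$ of the analytic germs, and omit $\iota$ from the notation. The algebra $\cO$ is stable under the $\partial_i$ and under inversion of non-proper elements. A derivation built from the $\partial_i$ by brackets and $\cO$-linear combinations acts on $\cO$ as an analytic vector field.

First the gain is normalized. By (R2) there is a linear map $\lambda:\re^{q\times(m+1)}\to\fg$ with $\lambda(B(z^0)a)=a$ for $a\in\fg$. The map $b\mapsto\lambda(Bb)$ is invertible on $\fg\otimes\cO$ and on $\fg\otimes\cA$, because its constant term is the identity. So there is a unique $\gamma\in I+\fg\otimes\cO$ with
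\begin{equation}\label{eq:normal}
\lambda(B\gamma)=\lambda(B(z^0)),
\end{equation}
and $\eps\gamma=I$. By (R1) there is an invertible matrix $Q$ whose top row is $(1,0,\ldots,0)$, whose next $q$ rows form $B\gamma$, and whose other rows are constant. Put
\[
P=\gamma Q^{-1},\qquad\tpa_i=\partial_i^P.
\]
This is an input-output linearizing frame: for $i,j\geq1$, the series $\tpa_i\tpa_0^kc_j$ equals $1$ if $(i,k)=(j,r_j-1)$, and it equals $0$ otherwise. Every $\ell\in\cL$ is the value of exactly one derivation commuting with all the $\tpa_i$, since these derivations are the conjugates by $\Phi_P$ of the derivations of type $0$. Define
\[
W_j=(-\ad\tpa_0)^{r_j}\,\tpa_j\quad(1\leq j\leq q),\qquad W_0=\tpa_0-\sum_{j=1}^qc_jW_j.
\]
Let $\cM$ be the real Lie algebra generated by $W_0,\ldots,W_q,\tpa_1,\ldots,\tpa_m$, and let $\cN$ be its ideal generated by $\tpa_1,\ldots,\tpa_m$.

\begin{lemma}\label{lem:lifts}
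\begin{enumerate}
\item[(i)] $W_j(f\circ c)=(\partial'_jf)\circ c$ for $0\leq j\leq q$. Hence $\tau_W(f\circ c)=f$, and $C_c$ is onto.
\item[(ii)] The common kernel of $\cN$ in $\cA$ is $\cA'\circ c$.
\item[(iii)] The values of the elements of $\cN$ form $\ker C_c$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Formula \eqref{eq:comp} also holds for the $\tpa_i$. By induction on $k\geq1$, the series $\tpa_0^k(f\circ c)$ equals $\sum_{s\geq1}(\tpa_0^{k-1}c_s)((\partial'_sf)\circ c)$ plus a polynomial in the $\tpa_0^lc_s$, $l<k-1$, with coefficients in $\cA'\circ c$. For $j\geq1$ it follows that $\tpa_j\tpa_0^k(f\circ c)$ vanishes when $k<r_j$ and equals $(\partial'_jf)\circ c$ when $k=r_j$. Expanding the bracket proves the formula for $j\geq1$, and \eqref{eq:comp} then gives it for $j=0$. The identity for $\tau_W$ follows. Given $p\in\cL'$, the functional $(\tau_W(\cdot),p)$ is given by some $\ell\in\cL$, and $C_c\ell=p$.

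(ii) The algebra $\cM$ preserves $\cA'\circ c$, and the generators of $\cN$ annihilate it. So all of $\cN$ does. Conversely, the common kernel of $\cN$ is stable under the $W_j$. For $\varphi$ in this kernel, $\Delta\varphi=\varphi-(\tau_W\varphi)\circ c$ is proper, and $\tpa_i\Delta\varphi=\delta_{i0}\sum_{j=0}^qc_j\,\Delta W_j\varphi$. The $\partial_i$ are $\cA$-linear combinations of the $\tpa_i$, so Lemma~\ref{lem:induction} gives $\Delta\varphi=0$.

(iii) The values of $\cN$ lie in $\ker C_c$ by (ii). The $\cA$-span of $\cM$ is a Lie algebra containing all the $\partial_i$, so its values exhaust $\cL$. These are also the values of $\cM$. Thus $\ell\in\ker C_c$ is the value of some $M+w(W_0,\ldots,W_q)$, where $M\in\cN$ and $w$ is a Lie polynomial. By (i), $C_c\ell=0$ means $\eps\,w(\partial'_0,\ldots,\partial'_q)=0$, which forces $w=0$.
\end{proof}

Let $\cI$ be the smallest unital subalgebra of $\cO$ that contains the entries of $c$, of $Q$ and of $\gamma^{-1}M\gamma$ for all $M\in\cN$, and that is stable under the $\tpa_i$ and under inversion of non-proper elements. It is also stable under $\cM$. The next lemma describes the symmetries in terms of these analytic functions.

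\begin{lemma}\label{lem:symmetries}
A derivation $V$ comes from a symmetry $(\ell,a)$ if and only if it commutes with all the $\tpa_i$ and its value vanishes on $\cI$. In that case $V\cI=0$ and $V\gamma=(a\circ c)\gamma$.
\end{lemma}
\begin{proof}
If $V$ commutes with the $\tpa_i$ and $Vc=0$, then $V$ commutes with $\cM$. In that case, for $M\in\cN$,
\begin{equation}\label{eq:cross}
M\big((V\gamma)\gamma^{-1}\big)=\gamma\,V(\gamma^{-1}M\gamma)\,\gamma^{-1}.
\end{equation}

Let $V$ come from a symmetry, and put $A=a\circ c$. From $V\partial_i=\partial_iV-\partial_i^A$ one obtains successively $V\partial_0^kc_j=0$ for $k<r_j$, and then $VB=-BA$. Applying $V$ to \eqref{eq:normal} gives $\lambda(B(V\gamma-A\gamma))=0$. Since $V\gamma-A\gamma\in\fg\otimes\cA$, it follows that $V\gamma=A\gamma$. Hence $VQ=0$ and $VP=AP$, so $V$ commutes with the $\tpa_i$ by \eqref{eq:gauge}. Since $\cN$ annihilates $A$, equation \eqref{eq:cross} shows that $V$ annihilates every $\gamma^{-1}M\gamma$. Thus $V\cI=0$.

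Conversely, let $V$ commute with the $\tpa_i$, and let its value vanish on $\cI$. Then $V\cI=0$ by Lemma~\ref{lem:induction}. The $\tpa_i$ and the $\partial_i$ span the same $\cA$-module, so $V$ has a type $A$. By \eqref{eq:gauge} and $VQ=0$,
\[
A=(VP)P^{-1}=(V\gamma)\gamma^{-1}\in\fg\otimes\cA.
\]
By \eqref{eq:cross}, $\cN$ annihilates $A$. Lemma~\ref{lem:lifts}(ii) gives $A=a\circ c$ with $a\in\fg\otimes\cA'$. As $Vc=0$, this is a symmetry.
\end{proof}

The controller will be a copy of the plant's state space, driven by corrected versions of the $W_j$.

\begin{theorem}\label{thm:analytic}
Let $c$ have a regular analytic realization of dimension $n$. Then there is a $d\in G$ with an analytic realization of dimension $n$ such that $c\fb d$ is reduced. The series $c\fb d$ has an analytic realization of dimension $\rho_*(c)$, and no controller in $G$ gives a smaller dimension.
\end{theorem}
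\begin{proof}
The restrictions to $\cI$ of the functionals $\eps M$, $M\in\cN$, form a vector space $E$ of dimension $t\leq n$. Choose $M_1,\ldots,M_t\in\cN$ giving a basis of $E$, and $\psi_1,\ldots,\psi_t\in\cI$ with $\eps M_k\psi_l=\delta_{kl}$. The matrix $(M_k\psi_l)$ is invertible over $\cI$. Hence there are $\omega_{jk}\in\cI$ such that the derivations
\[
\hat W_j=W_j-\sum_{k=1}^t\omega_{jk}M_k,\qquad 0\leq j\leq q,
\]
annihilate every $\psi_l$. Put $\tau=\tau_{\hat W}$. Each $\tau\psi_l$ is constant, and $\tau(f\circ c)=f$ by Lemma~\ref{lem:lifts}. Define $d=\tau\gamma\in G$. If $\hat w_j$ is an analytic vector field representing $\hat W_j$ on $\cO$, then $d$ is realized by
\begin{equation}\label{eq:controller}
\dot\xi=\hat w_0(\xi)+\sum_{j=1}^q\hat w_j(\xi)y_j,\qquad\xi(0)=z^0,\qquad F_d[y]=\gamma(\xi).
\end{equation}

Let $p\in\pi\fS_c$, say $p=C_c\ell_1$ with $\ell_1\in\fh_c$. By \eqref{eq:zeros} it suffices to show that $p\in\pi\fS_c^d$. Define $\ell\in\cL$ by $(\varphi,\ell)=(\tau\varphi,p)$. Then $C_c\ell=p$, so $\ell-\ell_1$ restricts on $\cI$ to an element of $E$, by Lemma~\ref{lem:lifts}(iii). Now $\ell_1$ vanishes on $\cI$ by Lemma~\ref{lem:symmetries}, and $\ell$ vanishes on every $\psi_l$. Therefore $\ell$ vanishes on $\cI$.

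Let $V$ be the derivation with value $\ell$ that commutes with the $\tpa_i$. By Lemma~\ref{lem:symmetries} it comes from a symmetry $(\ell,a)$ and annihilates $\cI$. It therefore commutes with the $\hat W_j$. The map $\Delta=\tau V-R_p\tau$ satisfies $\eps\Delta=0$ and $\partial'_j\Delta=\Delta\hat W_j$, so $\Delta=0$ by Lemma~\ref{lem:induction}. Consequently,
\[
R_pd=\tau(V\gamma)=\tau\big((a\circ c)\gamma\big)=ad.
\]
Thus $(\ell,a)\in\fS_c^d$, and $c\fb d$ is reduced. The interconnection of \eqref{eq:system} and \eqref{eq:controller} is an analytic realization of $c\fb d$. The remaining claims follow from Theorems~\ref{thm:fliess} and~\ref{thm:main}.
\end{proof}

\begin{example}
Consider multiplicative feedback for the minimal system
\[
\dot z_1=e^{z_2}u,\qquad\dot z_2=z_3+z_1^2,\qquad\dot z_3=z_3^2+z_1,\qquad y=z_1,\qquad z^0=0.
\]
Here $\gamma=\diag(1,e^{-z_2})$ and $Q=I$. The derivations $W_1$ and $W_0$ act as the vector fields $(0,2z_1,1)$ and $(0,z_3-z_1^2,z_3^2)$. The ideal $\cN$ acts as the span of $(1,0,0)$, $(0,1,0)$ and $(0,z_1,0)$, so $\cI$ consists of functions of $z_1$. In the tangent space at $0$ one finds $\cV_c=\ker dz_1$ and $\cS_c=\ker dz_3$. Hence $\rho(c)=3$ and $\rho_*(c)=2$.

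With $\psi_1=z_1$, the controller \eqref{eq:controller} has $\xi_1\equiv0$ and becomes
\[
\dot\xi_2=\xi_3,\qquad\dot\xi_3=\xi_3^2+y,\qquad u=e^{-\xi_2}v.
\]
For $w=z_2-\xi_2$ the closed loop is $\dot y=e^wv$, $\dot w=y^2$. The state feedback $u=e^{-z_2}v$ reaches dimension one, but no controller in $G$ does.
\end{example}

The regularity hypothesis cannot simply be omitted from Theorem~\ref{thm:analytic}. The obstruction comes from classical examples of Osgood and Gabrielov \citep[Examples~1.16 and~1.17]{BCR21}. For
\[
\theta(z_1,z_2)=(z_1,\;z_1z_2,\;z_1z_2e^{z_2}),
\]
the substitution $f\mapsto f(\theta)$ is injective on formal power series in three variables, and there is a divergent real series $\hat f$ such that $\kappa=\hat f(\theta)$ converges.

\begin{theorem}\label{thm:divergent}
Let $c$ be the series of the analytic system with six states
\[
\ddot z_1=u_1,\quad\ddot z_2=u_2,\quad\ddot w=e^{w\kappa(z)}u_3,\quad
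(y_1,y_2,y_3)=\frac{d}{dt}\theta(z),\quad y_4=\dot w,
\]
started at the origin. Under multiplicative feedback, no locally convergent $d\in G$ satisfies $\rho(c\fb d)=\rho_*(c)$.
\end{theorem}
\begin{proof}
Let $c^0$ be the series of the same system with $\kappa$ replaced by $0$, and identify germs with their generating series for that system. Then $x'_j\circ c^0=\theta_j(z)$ for $1\leq j\leq3$, and $x'_4\circ c^0=w$. By Theorem~\ref{thm:action}, $c=c^0\fb d^0$ with
\[
d^0=\diag\big(1,1,1,\exp(x'_4\shuffle\hat f(x'_1,x'_2,x'_3))\big),
\]
where all powers are shuffle powers.

Suppose that $d$ is locally convergent and optimal. Since $\rho_*(c)$ is finite, $c^0\fb(d^0d)$ is reduced. The pair $([x_0,x_3],0)$ is a symmetry of $c^0$, and $\pi$ maps it to $x'_4$. By \eqref{eq:zeros}, some symmetry $(\ell,a)$ of $c^0$ satisfies $R_{x'_4}(d^0d)=a\,d^0d$. Since $c^0_4=x_3$, its derivation gives $0=\partial_3Vx_3=a_{33}\circ c^0$. Composing the $(3,3)$ entry of the preceding identity with $c^0$ therefore yields
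\[
b_2\circ c^0=\kappa(z)\,(b_1\circ c^0),\qquad b_1=d_{33},\quad b_2=-R_{x'_4}d_{33}.
\]
Both $b_1$ and $b_2$ are locally convergent, and $\eps b_1\neq0$.

Fix a small $T>0$. Choose smooth functions $\beta_1,\beta_2$ on $[0,T]$ that vanish near $0$, with $\beta_1=0$ on $[0,T/2]$, $\beta_1(T)=1$, and $\beta_2=1$ on $[T/2,T]$. For small $s\in\re^2$, apply the input $u=(s_1\ddot\beta_1,s_2\ddot\beta_2,0)$. Then $z(T)=s$ and $\theta(z(t))=\beta_1(t)\theta(s)$, so $y=(\dot\beta_1\theta(s),0)$. The functions
\[
f_k(\xi)=F_{b_k}[(\dot\beta_1\xi,0)](T),\qquad k=1,2,
\]
are analytic near $0\in\re^3$, because their defining series converge uniformly for small complex $\xi$. Also $f_1(0)\neq0$, since $T$ is small. The identity above gives $(f_2/f_1)(\theta(s))=\kappa(s)$ for small $s$. By injectivity of the substitution, $\hat f$ is the Taylor series of $f_2/f_1$. This contradicts its divergence.
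\end{proof}

\section{Uniqueness of the Reduced Plant}\label{sec:unique}

By Theorem~\ref{thm:main}, every series is a feedback interconnection of a reduced plant with a controller. The next theorem describes all the reduced plants in an orbit.

\begin{theorem}
Let $c\in\cA^q$ be reduced and let $d\in G$. Then $c\fb d$ is reduced if and only if
\[
\Lambda_c\big((R_pd)d^{-1}\big)\in\cS_c\quad\text{for all }p\in C_c(\ker H_c).
\]
\end{theorem}
\begin{proof}
Since $c$ is reduced, $\pi\fS_c=C_c\fk_c$. Let $p=C_c\ell$ with $\ell\in\fk_c$. The symmetries above $p$ are the pairs $(\ell+\ell_1,a)$ with $\ell_1\in\ker C_c$ and $\Lambda_ca=-H_c\ell_1$. Their second components are thus exactly the $a$ with $\Lambda_ca\in\cS_c$. Such a symmetry lies in $\fS_c^d$ if and only if $a=(R_pd)d^{-1}$. Now apply \eqref{eq:zeros}.
\end{proof}

Call a plant \emph{prime} if it is regular, $\cV_c=0$ and $\cS_c=\cZ_c$. No cancellation occurs between a prime plant and any controller.

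\begin{theorem}\label{thm:prime}
If $c$ is prime, then $\rho(c\fb d)=\rho(c)+\rho(d)$ for every $d\in G$. Suppose moreover that $c\fb d=\tilde c\fb\tilde d$, where $\tilde d\in G$ and either $\tilde c$ is prime or $\rho(\tilde c)\leq\rho(c)$. Then $\tilde c=c\fb k$ and $\tilde d=k^{-1}d$ for a constant matrix $k\in G$.
\end{theorem}
\begin{proof}
If $\Lambda_ca=0$, then the derivation of the symmetry $(0,a)$ commutes with the $\tpa_i$ and has value $0$. It is therefore zero, so $a\circ c=0$, and $a=0$ by Lemma~\ref{lem:lifts}(i). Together with $\cV_c=0$ this gives $\fS_c=\fk_c\times\{0\}$. The condition $\cS_c=\cZ_c$ means $\cL=\fk_c+\fn_c$, so $C_c\fk_c=C_c\cL=\cL'$. For $e=c\fb d$, equation \eqref{eq:isotropy} becomes
\[
\phi^{-1}\fk_e=\{\ell\in\fk_c:R_{C_c\ell}d=0\}.
\]
This space has codimension $\rho(d)$ in $\fk_c$, and $\fk_c$ has codimension $\rho(c)$ in $\cL$. The sum formula follows.

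For the second claim put $k=d\tilde d^{-1}$, so that $\tilde c=c\fb k$. If $\tilde c$ is prime, then $\rho(\tilde c)=\rho_*(\tilde c)=\rho_*(c)=\rho(c)$. In both cases the sum formula and $\rho(c)<\infty$ force $\rho(k)=0$. Hence $R_{x'_j}k=0$ for every letter, and $k$ is constant.
\end{proof}

For multiplicative feedback and square plants this is the generic situation.

\begin{theorem}\label{thm:generic}
Consider multiplicative feedback, and fix $n\geq m=q\geq1$. There is a nonzero polynomial in finitely many Taylor coefficients of $g_0,\ldots,g_m,h$ at $z^0$ such that every analytic system \eqref{eq:system} at which it does not vanish realizes a prime series.
\end{theorem}
\begin{proof}
Consider three determinants at $z^0$. The first is $\det(L_{g_i}h_j)_{1\leq i,j\leq m}$. Where it is nonzero, the system is regular with all $r_j=1$, and $P^{-1}$ is the matrix $B$ with the row $(1,0,\ldots,0)$ placed on top.

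The second is the determinant of the covectors $dL_{g_0}^kh_1$, $0\leq k<n$. It is nonzero for a linear system that is observable from $y_1$. For diagonal $a$, the derivation $D_{a\circ c}$ commutes with $\partial_0$, so $(\Lambda_ca,x_0^k)=0$ for all $k$. If $H_c\ell\in\cV_c$, then all these covectors annihilate $\ell(z^0)$. Where the determinant is nonzero, it follows that $\cV_c=0$.

The third is the determinant of the tangent vectors defined by
\[
\tpa_1,\ldots,\tpa_m\quad\text{and}\quad(\ad\tpa_1)^kW_1,\quad1\leq k\leq n-m.
\]
These derivations lie in $\cN$. Where the determinant is nonzero, Lemma~\ref{lem:lifts}(iii) gives $\cS_c=\cZ_c$. This determinant is a polynomial in the Taylor coefficients divided by a power of the first one. It is nonzero at $z^0=0$ for the system $\dot z_j=u_j$, $y_j=z_j$ $(j\leq m)$, $\dot z_{m+k}=z_1^{k+1}$, whose last $n-m$ vectors are $(k+1)!\,\partial/\partial z_{m+k}$. The product of the first two determinants with the numerator of the third is the required polynomial.
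\end{proof}

\section{Conclusions and Future Work}

The least Lie rank in the orbit of an arbitrary Chen-Fliess series under formal multiplicative, additive or affine dynamic output feedback was shown to equal its feedback rank. This number is determined by three linear maps built from the plant. For regular analytic plants the minimum is attained by an analytic controller no larger than the plant, while for some other analytic plants only divergent controllers attain it. Among prime plants, the closed-loop series determines both plant and controller up to a constant gain.

Three questions remain open here. The first is whether every plant of finite Lie rank has an optimal formal controller of finite Lie rank. The second is to characterize the analytic plants that have a convergent optimal controller. The third is to find the least attainable dimension when the cancelled dynamics are required to be stable.

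\begin{thebibliography}{99}

\bibitem[Antsaklis(1980)]{A80}
Antsaklis, P.J. (1980). Maximal order reduction and supremal $(A,B)$-invariant and controllability subspaces. \emph{IEEE Trans. Automat. Control}, 25, 44--49.

\bibitem[Beauchard et~al.(2026)]{BLM26}
Beauchard, K., Le~Borgne, J., and Marbach, F. (2026). Convergent realizations of Lie subalgebras. arXiv:2607.06490.

\bibitem[Belotto da Silva et~al.(2021)]{BCR21}
Belotto da Silva, A., Curmi, O., and Rond, G. (2021). A proof of A.~Gabrielov's rank theorem. \emph{J. \'Ec. polytech. Math.}, 8, 1329--1396. Numbering as in arXiv:2008.13130.

\bibitem[Blattner(1969)]{B69}
Blattner, R.J. (1969). Induced and produced representations of Lie algebras. \emph{Trans. Amer. Math. Soc.}, 144, 457--474.

\bibitem[Ebrahimi-Fard and Venkatesh(2023)]{EV23}
Ebrahimi-Fard, K. and Venkatesh, G.S. (2023). A formal power series approach to multiplicative dynamic feedback interconnection. arXiv:2301.04949.

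\bibitem[Fliess(1981)]{Fliess81}
Fliess, M. (1981). Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives. \emph{Bull. Soc. Math. France}, 109, 3--40.

\bibitem[Fliess(1983)]{Fliess83}
Fliess, M. (1983). R\'ealisation locale des syst\`emes non lin\'eaires, alg\`ebres de Lie filtr\'ees transitives et s\'eries g\'en\'eratrices non commutatives. \emph{Invent. Math.}, 71, 521--537.

\bibitem[Gray and Duffaut Espinosa(2018)]{GD18}
Gray, W.S. and Duffaut Espinosa, L.A. (2018). Dynamic output feedback invariants of full relative degree nonlinear SISO systems. In \emph{Proc. 23rd Int. Symp. on Mathematical Theory of Networks and Systems}, Hong Kong.

\bibitem[Gray and Ebrahimi-Fard(2017)]{GE17}
Gray, W.S. and Ebrahimi-Fard, K. (2017). SISO output affine feedback transformation group and its Fa\`a di Bruno Hopf algebra. \emph{SIAM J. Control Optim.}, 55, 885--912.

\bibitem[Gray and Li(2005)]{GL05}
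Gray, W.S. and Li, Y. (2005). Generating series for interconnected analytic nonlinear systems. \emph{SIAM J. Control Optim.}, 44, 646--672.

\bibitem[Hammer(1983)]{H83}
Hammer, J. (1983). Linear dynamic output feedback: invariants and stability. \emph{IEEE Trans. Automat. Control}, 28, 489--496.

\bibitem[Isidori(1995)]{I95}
Isidori, A. (1995). \emph{Nonlinear Control Systems}, 3rd edition. Springer, London.

\bibitem[Isidori et~al.(1981)]{IKGM81}
Isidori, A., Krener, A.J., Gori-Giorgi, C., and Monaco, S. (1981). Nonlinear decoupling via feedback: a differential geometric approach. \emph{IEEE Trans. Automat. Control}, 26, 331--345.

\bibitem[Isidori and Moog(1988)]{IM88}
Isidori, A. and Moog, C.H. (1988). On the nonlinear equivalent of the notion of transmission zeros. In \emph{Modelling and Adaptive Control}, 146--158. Springer, Berlin.

\bibitem[Morse(1973)]{M73}
Morse, A.S. (1973). Structural invariants of linear multivariable systems. \emph{SIAM J. Control}, 11, 446--465.

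\bibitem[Ree(1958)]{Ree58}
Ree, R. (1958). Lie elements and an algebra associated with shuffles. \emph{Ann. of Math.}, 68, 210--220.

\bibitem[Reutenauer(1986)]{Reu86}
Reutenauer, C. (1986). The local realization of generating series of finite Lie rank. In \emph{Algebraic and Geometric Methods in Nonlinear Control Theory}, 33--43. Reidel, Dordrecht.

\bibitem[Reutenauer(1993)]{Reu93}
Reutenauer, C. (1993). \emph{Free Lie Algebras}. Oxford University Press.

\bibitem[Venkatesh(2022)]{V22}
Venkatesh, G.S. (2022). A formal power series approach to multiplicative dynamic and static output feedback. arXiv:2207.08300.

\bibitem[Woerdeman(1989)]{W89}
Woerdeman, H.J. (1989). Minimal rank completions for block matrices. \emph{Linear Algebra Appl.}, 121, 105--122.

\end{thebibliography}

\end{document}
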